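# On the Value of Transmitter State Knowledge for State Decoding over the Dirty Paper Channel with Fast Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the interference in a fading dirty paper channel is discrete, the receiver can decode it along with the message. Rini and Shamai studied this strategy and left open how much it gains from an input that depends on the state. We determine the largest possible gain for unit Gaussian noise and every input power $P$, with or without fading knowledge at the receiver. For every symmetric fading law with finite variance and no atom at zero, the supremum over finite state constellations is exactly $P/(2\tau)$ nats, where $\tau>1+P$ solves $\log(\tau/(1+P))=1-1/\tau$. This is less than $0.266$ bit. Over all fading laws with finite variance, the supremum is $\frac12\log(1+\sqrt{P/(1+P)})$. With receiver fading knowledge, $P/(2\tau)$ is also the limiting value for asymmetric, nonzero fading whose magnitude spreads over many scales. The main tool is a sharp entropy inequality, valid in every dimension, for perturbations that depend on the perturbed vector but have zero conditional mean.

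## Introduction

Pre-coding against a known interference requires precise channel knowledge. Decoding the interference does not, which makes it attractive under fading. A transmitter that knows the interference can still assist such a receiver: it can reinforce the interference, rearrange its constellation, or adapt its own power to it. Delivering this knowledge to the transmitter is costly, so one would like to know what it can be worth.

Rini and Shamai [1] express their bounds for discrete states through the state decoding rate, a maximum over conditional input laws $P_{X|S}$. After their lemma on the performance without transmitter state knowledge, they compare it with a maximum over unconditional laws $P_X$. They point out that the improvement is hard to determine, as linear strategies need not be optimal, and evaluate an example with zero-mean Gaussian fading. We find exactly how large this improvement can be.

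**Literature Review:** The capacity of a channel with non-causal state knowledge is due to Gel'fand and Pinsker [2], and Costa [3] evaluated it for the dirty paper channel. Kim, Sutivong and Cover [4] characterize the rates at which the message and the state can be conveyed together. They solve the input optimization for a Gaussian state without fading. Approximate capacities for a Gaussian state and some classes of fading appear in [5].

The closest earlier bound is that of Zamir and Erez [6]. Among inputs *independent* of an arbitrary additive noise, a white Gaussian input loses at most half a bit. For colored Gaussian noise it loses at most $1/(2e)$ nat against water-pouring. Our extremal example for symmetric fading is a state-dependent form of water-pouring. The difficulty lies in the converse, where neither independence nor Gaussianity is available.

**Contributions:** For each symmetric fading law with finite variance and no atom at zero, we determine the largest gain at every power. It does not depend on the law, and on-off power control approaches it. The converse follows from an entropy inequality for martingale perturbations, and it also covers states with memory. We then determine the largest gain over all fading laws with finite variance. Finally, we show that with receiver fading knowledge a widely spread fading magnitude has asymptotically the same effect as symmetry. These results concern state decoding. They do not bound the gain from general Gel'fand–Pinsker coding.

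**Organization:** Sec. I gives the model and Sec. II the known results that we use. Sec. III treats symmetric fading and Sec. IV asymmetric fading. Sec. V concludes. The theorems are proved in the appendices.

## I. Channel Model

The output of the "Writing on Fast Fading Dirt" (WFFD) channel is
$$Y=X+AS+Z.\tag{1}$$
Here $S\in\mathbb R^n$ takes finitely many values, $A$ is a random $n\times n$ matrix with square-integrable entries, and $Z\sim\mathcal N(0,I)$. The pair $(X,S)$, the fading $A$ and the noise $Z$ are independent, and $\mathbb E|X|^2\le nP$ with $P>0$.

The model of [1] is the case $n=1$, with its gain $c$ absorbed in $S$. Larger $n$ covers complex signals and blocks of states with memory. Logarithms are natural, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

The receiver has side information $B$, for which there are two cases:

- **No Channel Side Information (NCSI):** $B$ is constant.
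- **Receiver Channel Side Information (RCSI):** $B=A$.

The state decoding rate of an input is
$$\frac1n\big[I(X,S;Y|B)-H(S)\big]=\frac1n\big[h(Y|B)-h(AS+Z|S,B)-H(S)\big].\tag{2}$$
Only $h(Y|B)$ depends on the input. Let $R^{\rm dep}$ be the supremum of (2) over $P_{X|S}$, and let $R^{\rm ind}$ be its supremum over inputs independent of $S$. Let $R^{\mathcal N}$ be its value for an independent $X\sim\mathcal N(0,PI)$. The capacity without transmitter state knowledge is
$$\mathcal C_0=\frac1n\sup_{P_X}I(X;Y|B)=R^{\rm ind}+\frac1nH(S|AS+Z,B).\tag{3}$$
Thus $R^{\mathcal N}\le R^{\rm ind}\le\mathcal C_0$.

For $n=1$, the **largest gain** under the fading law $P_A$ is
$$\Gamma(P_A,P)=\sup_S\,(R^{\rm dep}-R^{\rm ind}),$$
where $S$ ranges over zero-mean states with finitely many values. We do not truncate (2) at zero, so the gain is also the difference between the two maxima of $I(X,S;Y|B)$. Cor. 1 treats the gain over $\mathcal C_0$ at positive rates.

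## II. Related Results

• **Comparison through correlated noises.** The next lemma uses a standard device; compare [6] and the wiretap converse in [7].

**Lemma 1. Coupling bound.** Let $T,X\in\mathbb R^n$ be square-integrable and arbitrarily dependent, with $\mathbb E|X|^2\le np$. Let $Z\sim\mathcal N(0,tI)$ and $G\sim\mathcal N(0,sI)$ be independent of $(T,X)$. If $k^2<st$, then
$$h(T+X+Z)-h(T+G)\le\frac n2\log\frac{p+t+s-2k}{s-k^2/t}.\tag{4}$$
In particular,
$$|h(T+X+G)-h(T+G)|\le n\sqrt{p/s}.\tag{5}$$

*Proof.* Make $(Z,G)$ jointly Gaussian with cross-covariance $kI$ and independent of $(T,X)$. For $Y=T+X+Z$ and $V=T+G$,
$$h(Y)-h(V)=h(Y|V)-h(V|Y)\le h(X+Z-G)-h(G|Z),$$
which gives (4). For (5), take $t=s$ and $k=s/(1+d)$ with $d=\sqrt{p/s}>0$. The ratio in (4) equals $(1+d)(2+d+d^2)/(2+d)\le(1+d)^2$. The other direction follows by exchanging $T$ and $T+X$. ∎

• **Log-concave measures.** Call a probability law $\nu$ *$\sigma$-strongly log-concave* if $e^{|y|^2/(2\sigma)}\nu(dy)$ is a log-concave measure. By [8], such a law has a density $e^{-|y|^2/(2\sigma)-v(y)}$ on its affine hull. The function $v$ is finite and convex on the relative interior $\Omega$ of the support. By [9], the covariance of $\nu$ is at most $\sigma I$. Every convex set of full measure contains $\Omega$.

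• **Convex order.** Write $\mu\preceq\nu$ if $\int\chi\,d\mu\le\int\chi\,d\nu$ for all convex Lipschitz $\chi$. By monotone approximation, the inequality extends to convex functions on a relatively open convex set carrying both laws. By [10], $\mu\preceq\nu$ if and only if there are $U\sim\mu$ and $Y\sim\nu$ with $\mathbb E[Y|U]=U$.

• **Optimal transport.** We use three facts for the quadratic cost and square-integrable laws [11, Chs. 6, 7, 9].

1. If the source has a density, the optimal coupling is unique. It is characterized as the coupling induced by the gradient of a convex function, the Brenier map.
2. Weak limits of optimal couplings with bounded second moments are optimal.
3. Let $W$ have a density and finite entropy, and let $Y_0,Y_1$ be images of $W$ under Brenier maps. For every log-concave law $j$, the divergence $D((1-\theta)Y_0+\theta Y_1\|j)$ is convex in $\theta\in[0,1]$.

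• **De Bruijn's identity.** Let $\omega$ have finite variance, finite entropy and a positive, locally Lipschitz density. Let $J(\omega)\le\infty$ be its Fisher information. De Bruijn's identity and the weak lower semicontinuity of $J$ give
$$\liminf_{\eta\downarrow0}\frac{h(\omega*\mathcal N(0,\eta I))-h(\omega)}{\eta}\ge\frac{J(\omega)}2.\tag{6}$$

## III. WFFD Channel with Symmetric Fading

Under symmetric fading, an input that reinforces the state for $A=a$ opposes it for $A=-a$. We may therefore give the input a random sign without reducing the output entropy. The resulting input still depends on the state, but its conditional mean is zero. The next theorem bounds the entropy that such an input can create.

**Theorem 1. Entropy of a martingale perturbation.** Let $T,X\in\mathbb R^n$ be square-integrable with $\mathbb E[X|T]=0$. Let $0<t<s$, and let $Z\sim\mathcal N(0,tI)$ and $G\sim\mathcal N(0,sI)$ be independent of $(T,X)$. Let $\tau$ be the unique solution in $(s,es)$ of
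$$\log(\tau/s)=1-t/\tau.\tag{7}$$
Then
$$h(T+X+Z)\le h(T+G)+\frac{\mathbb E|X|^2}{2\tau}.\tag{8}$$
Equality holds for $T=0$ and $X\sim\mathcal N(0,(\tau-t)I)$.

*Proof.* See App. A. ∎

The theorem includes independent $T$ and $X$, the setting of [6]. Both applications below need the dependent case.

For the channel (1) we always take $t=1$ and $s=1+P$ in (7), and we define
$$\Gamma_{\rm sym}(P)=\frac P{2\tau}.$$

**Theorem 2. Largest gain under symmetric fading.** The following hold for both NCSI and RCSI.

(a) If $A$ and $-A$ have the same law, then for every $n$ and every state,
$$R^{\rm dep}\le R^{\mathcal N}+\Gamma_{\rm sym}(P).$$

(b) If $n=1$ and $\Pr[A=0]=0$, then $\Gamma(P_A,P)\ge\Gamma_{\rm sym}(P)$, whether or not $A$ is symmetric.

Hence $\Gamma(P_A,P)=\Gamma_{\rm sym}(P)$ for every symmetric scalar fading law with no atom at zero.

*Proof.* See App. B. ∎

The state in (b) is zero with probability $P/(\tau-1)$ and very widely spread otherwise. The transmitter sends a Gaussian symbol of power $\tau-1$ when the state is zero, and is silent the rest of the time. By (a), no other pair of constellation and strategy, linear or not, has a larger gain.

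Since $\tau=se^{1-1/\tau}\ge es(1-1/s)=eP$, we have
$$\Gamma_{\rm sym}(P)\le\frac1{2e}\text{ nat}\approx0.265\text{ bit},$$
with equality in the limit $P\to\infty$. For symmetric fading, the maximization over $P_{X|S}$ in the bounds of [1] can thus be replaced by an independent Gaussian input at this cost. This applies to the example with $A\sim\mathcal N(0,1)$ in [1], for every PAM order.

## IV. WFFD Channel with Asymmetric Fading

Without symmetry the transmitter can add coherently to the state. The next theorem shows that a Gaussian state and nearly constant fading give the most favorable case. Its converse needs only Lem. 1. Define
$$\Gamma_{\max}(P)=\frac12\log\Big(1+\sqrt{\frac P{1+P}}\Big).$$

**Theorem 3. Largest gain under arbitrary fading.** For NCSI and RCSI, every $n$, every state and every fading law,
$$R^{\rm dep}\le R^{\mathcal N}+\Gamma_{\max}(P).$$
If $n=1$ and $A=\mu_A+A'$ for a fixed square-integrable $A'$, then $\Gamma(P_A,P)\to\Gamma_{\max}(P)$ as $\mu_A\to\infty$.

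*Proof.* See App. C. ∎

The two extreme values, in bits, compare as follows.

| $P$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|
| $\Gamma_{\rm sym}$ | 0.167 | 0.250 | 0.265 |
| $\Gamma_{\max}$ | 0.386 | 0.483 | 0.500 |

As $P\to0$ they differ in order: $\Gamma_{\rm sym}\sim P/2$ and $\Gamma_{\max}\sim\sqrt P/2$ nats.

Coherent addition also requires knowledge of the fading magnitude. For $A=a$, it uses only the part of the input that follows the state at resolution about $\sqrt{1+P}/|a|$. The parts that belong to different resolutions are orthogonal and must share the power. To quantify this, let
$$q(K)=\sup_{x>0}\Pr\big[x/K\le|A|\le Kx\big].$$

**Theorem 4. Largest gain under widely spread fading.** Consider RCSI with $n=1$ and $\Pr[A=0]=0$. For all $P>0$ and $K>1$,
$$\Gamma_{\rm sym}(P)\le\Gamma(P_A,P)\le\Gamma_{\rm sym}(P)+\sqrt{q(K)}+\frac3K.$$

*Proof.* See App. D. ∎

As an example, let $A>0$ with $\log A\sim\mathcal N(0,\varsigma^2)$. Then $q(K)\le2\log K/(\varsigma\sqrt{2\pi})$. The largest gain therefore tends to $\Gamma_{\rm sym}(P)$ as $\varsigma\to\infty$, uniformly in $P$, although the sign of the fading is known.

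At a fixed power, the extremal constellations are finely spaced and (2) may be negative. With RCSI, the limiting constants are also gains in positive rate over the capacity (3).

**Corollary 1. Gain over the capacity without state knowledge.** Consider RCSI with $n=1$. For every symmetric fading law with no atom at zero,
$$\sup_{P,S}\,(R^{\rm dep}-\mathcal C_0)=\frac1{2e}.$$
If the supremum is also taken over all square-integrable fading laws, it equals $\frac12\log2$.

*Proof.* See App. E. ∎

## V. Conclusions

We have determined how far transmitter state knowledge can improve state decoding on the WFFD channel. The limit is $\Gamma_{\rm sym}(P)$ for symmetric fading with no atom at zero, where power control approaches it. It is $\Gamma_{\max}(P)$ over all fading laws, where coherent addition approaches it. For a fixed asymmetric law with no atom at zero, the largest gain lies between these two values, and its exact value remains open.

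## Appendix A. Proof of Th. 1

Write $\operatorname{Var}(\nu)$ for the trace of the covariance of $\nu$. We maximize entropy, minus a variance penalty, over the laws that dominate a given law in convex order. We then show that the maximum cannot decrease when noise is added and the penalty is raised at a suitable rate.

The maximizer is an information projection [12], and we study it on the faces of a convex function. Disintegration on faces is studied in [13], and log-concavity along needles and leaves in [14], [15]. The confinement of martingales to convex cells is familiar from [16]. We prove the statements that we need.

### • Conditioning on a face

**Lemma 2.** Let $\lambda$ be $\sigma$-strongly log-concave and let $\varphi:\Omega\to\mathbb R$ be convex. For $Y\sim\lambda$, let $\lambda_w$ be the law of $Y$ given $\nabla\varphi(Y)=w$. For almost every $w$, the law $\lambda_w$ is $\sigma$-strongly log-concave. It is carried by the convex set $F_w=\{y\in\Omega:w\in\partial\varphi(y)\}$, on which $\varphi$ is affine.

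*Proof.* We work in the affine hull of $\Omega$. The last assertion is immediate.

For the first, it suffices to show that a log-concave law $j$ with a density and bounded support has log-concave conditional laws $j_w$. Indeed, we can apply this to the normalized restrictions of $e^{|y|^2/(2\sigma)}\lambda$ to a sequence of growing balls.

Let $\rho$ be the law of $\nabla\varphi$ under $j$. Fix compact sets $K_0,K_1$ and $\theta\in(0,1)$, and put $K_\theta=(1-\theta)K_0+\theta K_1$. Let $E$ be a bounded Borel set with $\rho(E)>0$ on which $j_w(K_0)$ and $j_w(K_1)$ are bounded away from zero. For $i=0,1$, put
$$\rho_E=\rho(\cdot|E),\qquad \nu_i=\int j_w(\cdot|K_i)\,\rho_E(dw).$$
Then
$$D(\nu_i\|j)=-\log\rho(E)-\int\log j_w(K_i)\,\rho_E(dw)<\infty.\tag{9}$$

Let $W^\epsilon\sim\rho_E*\mathcal N(0,\epsilon I)$, and let $Y_i^\epsilon\sim\nu_i$ be its images under the Brenier maps. Let $(W,Y_0,Y_1)$ be a subsequential limit in law as $\epsilon\to0$, and put $Y_\theta=(1-\theta)Y_0+\theta Y_1$. The third transport fact and lower semicontinuity of divergence give
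$$D(Y_\theta\|j)\le(1-\theta)D(\nu_0\|j)+\theta D(\nu_1\|j).\tag{10}$$

Each $(Y_i,W)$ is an optimal coupling. Since $\nu_i$ has a density and $\nabla\varphi$ maps it to $\rho_E$, uniqueness gives $W=\nabla\varphi(Y_i)$. Hence $Y_\theta\in F_W\cap K_\theta$. By (10), $Y_\theta$ has a density, so $\nabla\varphi(Y_\theta)=W$ almost surely. The chain rule now gives
$$D(Y_\theta\|j)\ge-\log\rho(E)-\int\log j_w(K_\theta)\,\rho_E(dw).\tag{11}$$

As $E$ is arbitrary, (9)–(11) imply that for almost every $w$,
$$j_w(K_\theta)\ge j_w(K_0)^{1-\theta}j_w(K_1)^\theta.$$
Outside one null set, this holds for all rational $\theta$ and all finite unions of closed dyadic cubes. Approximation from outside extends it to all compact sets and all $\theta$. ∎

### • Projection in convex order

**Lemma 3.** Let $\lambda$ be $\sigma$-strongly log-concave. Let $\mu=g\lambda$ be a probability law, with $g$ positive and continuous on $\Omega$ and $D(\mu\|\lambda)<\infty$. There is a convex $\varphi:\Omega\to\mathbb R$ such that $\omega=e^\varphi\lambda$ is a probability law and
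$$\mu\preceq\omega,\qquad\int\varphi\,d\mu=\int\varphi\,d\omega=D(\omega\|\lambda)<\infty.\tag{12}$$
Moreover, $\nabla\varphi$ has the same law under $\mu$ and $\omega$. For almost every $w$, the conditional law $\omega_w$ given $\nabla\varphi=w$ is $\sigma$-strongly log-concave, and
$$\mu_w\preceq\omega_w,\qquad d\mu_w/d\omega_w=ge^{-\varphi}.\tag{13}$$

*Proof.* We minimize $L(\varphi)=\int(e^\varphi-g\varphi)\,d\lambda$ over convex $\varphi$. For all real $x$,
$$e^x-gx\ge g|x|-2g\log^+(2g),\tag{14}$$
and the last term is $\lambda$-integrable. A minimizing sequence is therefore bounded in $L^1(\mu)$, and hence in $L^1_{\rm loc}(\Omega)$. By convexity, a subsequence converges locally uniformly. By (14) and Fatou's lemma, the limit $\varphi$ is a minimizer, with $\varphi\in L^1(\mu)$ and $e^\varphi\in L^1(\lambda)$.

Let $\chi$ be convex and Lipschitz. As $\epsilon\downarrow0$, the difference quotients of $e^{\varphi+\epsilon(\chi-\varphi)}$ decrease, and they are bounded above by the integrable function $e^\chi-e^\varphi$. Minimality and monotone convergence show that $\chi-\varphi\in L^1(\omega)$ and
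$$\int(\chi-\varphi)\,d\omega\ge\int(\chi-\varphi)\,d\mu.$$
Taking $\chi=0$ gives $\int\varphi\,d\omega\le\int\varphi\,d\mu$. Replacing $\chi$ by $M\chi$ and letting $M\to\infty$ gives $\int\chi\,d\omega\ge\int\chi\,d\mu$. The choices $\chi=\pm1$ show that $\omega$ has mass one. Thus $\mu\preceq\omega$, which yields the reverse inequality for $\varphi$ and proves (12). Both laws have finite variance, because they have finite divergence from the sub-Gaussian law $\lambda$.

Take $U\sim\mu$ and $Y\sim\omega$ with $\mathbb E[Y|U]=U$. The nonnegative variable
$$\varphi(Y)-\varphi(U)-\nabla\varphi(U)\cdot(Y-U)$$
has mean zero, by conditioning on $U$ and using (12). It therefore vanishes, and $\nabla\varphi(Y)=\nabla\varphi(U)$ almost surely.

This common value is a function of $U$, so conditioning on it preserves the martingale property. Hence $\mu_w\preceq\omega_w$. The density formula in (13) holds because the two laws of $\nabla\varphi$ agree. Finally, $\omega_w\propto e^\varphi\lambda_w$ with $\varphi$ affine on $F_w$, so Lem. 2 gives strong log-concavity. ∎

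### • A variance comparison

For $0<a\le b$, call a pair of probability laws $(\mu,\nu)$ *$(a,b)$-admissible* if $\nu$ is $b$-strongly log-concave, $\mu\preceq\nu$, and
$$\frac{d\mu}{d\nu}=\exp\Big(\psi(y)-\Big(\frac1a-\frac1b\Big)\frac{|y|^2}2\Big)$$
for a finite convex function $\psi$ on $\Omega$.

**Lemma 4.** Every $(a,b)$-admissible pair satisfies $\operatorname{Var}(\mu)\ge(a/b)\operatorname{Var}(\nu)$.

*Proof.* Fix $a$ and $n$. Let $c(b)$ be the largest constant in $[0,1]$ such that $\operatorname{Var}(\mu)\ge c(b)\operatorname{Var}(\nu)$ for all $(a,b)$-admissible pairs. Translation preserves admissibility, so we take the common mean to be zero. Put $v=\operatorname{Var}(\nu)\le nb$.

*Starting point.* By convex order and Jensen's inequality,
$$\int\psi\,d\mu\le\int\psi\,d\nu\le\Big(\frac1a-\frac1b\Big)\frac v2.$$
Hence $D(\mu\|\nu)$ is finite, and it is zero if $b=a$. Thus $c(a)=1$.

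*A moment bound.* For $Y\sim\nu$,
$$\mathbb E(|Y|^2-v)^2\le2bv.\tag{15}$$
This is an instance of the improved Poincaré inequality of [17]. To verify it, take an independent copy $Y'$. Given $Y+Y'$, the law of $Y-Y'$ is even and $2b$-strongly log-concave. Therefore
$$2\,\mathbb E(|Y|^2-v)^2=\mathbb E\big[((Y+Y')\cdot(Y-Y'))^2\big]\le2b\,\mathbb E|Y+Y'|^2=4bv.$$

*One step.* Let $a\le\sigma<b$ and $\delta=1/\sigma-1/b$. Apply Lem. 3 to $\mu$ and $\lambda\propto e^{-\delta|y|^2/2}\nu$. Since $\varphi$ is affine on $F_w$, (13) shows that almost every pair $(\mu_w,\omega_w)$ is $(a,\sigma)$-admissible. The two laws in each pair have the same mean, so the law of total variance gives
$$\operatorname{Var}(\mu)\ge c(\sigma)\operatorname{Var}(\omega).\tag{16}$$

It remains to bound $\Delta=v-\operatorname{Var}(\omega)$. Let $r=d\omega/d\nu$, so that $\log r=\varphi-\delta|y|^2/2+\text{const}$. We have
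$$\int\varphi\,d\omega=\int\varphi\,d\mu\le\int\varphi\,d\nu,$$
and the last integral is finite because $\int\log r\,d\nu\le0$. Since $\omega$ has mean zero, it follows that
$$\int(r-1)\log r\,d\nu\le\delta\Delta/2.\tag{17}$$

For $r>0$ and real $z$,
$$(r-1)(z-\log r)\le e^{\max(z,0)}z^2/4.\tag{18}$$
Indeed, the left side is positive only if $u=\log r$ lies between $0$ and $z$. In that case $|e^u-1|\le e^{\max(z,0)}|u|$ and $|u||z-u|\le z^2/4$.

Take $z=\delta(v-|y|^2)$. Then $z\le n\delta b$ and $\int(r-1)z\,d\nu=\delta\Delta$. By (17), (18) and (15),
$$\frac{\delta\Delta}2\le\int(r-1)(z-\log r)\,d\nu\le\frac12e^{n\delta b}\delta^2bv.$$
With $x=\delta b=b/\sigma-1$, this says $\Delta\le xe^{nx}v$. By (16),
$$c(b)\ge c(\sigma)(1-xe^{nx}).$$

*Iteration.* Divide $[a,b]$ into $m$ geometric steps, so that $x=(b/a)^{1/m}-1$. For large $m$ we obtain $c(b)\ge(1-xe^{nx})^m$, which tends to $a/b$. ∎

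### • Monotonicity under added noise

We may assume $\mathbb ET=0$. For $u>0$, let $\mu_u$ be the law of $T$ plus independent $\mathcal N(0,uI)$ noise, and let $p_u$ be its density. The function $\log p_u(y)+|y|^2/(2u)$ is a log-Laplace transform, so it is convex. Define
$$\Phi(u,\sigma)=\sup_{\nu\succeq\mu_u}\Big\{h(\nu)-\frac{\operatorname{Var}(\nu)-\operatorname{Var}(\mu_u)}{2\sigma}\Big\},$$
where $\nu$ has finite variance.

The function $\Phi$ is finite. It is convex in $1/\sigma$ and therefore continuous in $\sigma$. It is nondecreasing in $u$, because adding the same noise to both laws preserves their order and their variance difference, and does not reduce entropy.

Fix $\sigma>u$ and apply Lem. 3 to $\mu_u$ and $\lambda=\mathcal N(0,\sigma I)$. Every competitor $\nu$ satisfies
$$D(\nu\|\lambda)\ge\int\varphi\,d\nu\ge\int\varphi\,d\mu_u=D(\omega\|\lambda).$$
The objective is a constant minus $D(\nu\|\lambda)$, so $\omega$ attains $\Phi(u,\sigma)$.

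Let $Y\sim\omega$, $W=\nabla\varphi(Y)$ and $d=\operatorname{Var}(\omega)-\operatorname{Var}(\mu_u)$. The conditional pairs in (13) are $(u,\sigma)$-admissible, and the score of $\omega$ is $W-Y/\sigma$. Lem. 4 gives
$$d\le\Big(1-\frac u\sigma\Big)\mathbb E\operatorname{Var}(\omega_W)\le\Big(1-\frac u\sigma\Big)\mathbb E|Y-\sigma W|^2=\sigma(\sigma-u)J(\omega).\tag{19}$$

For $\sigma\in[s,\tau]$, set
$$u(\sigma)=\sigma\big(1+\log(s/\sigma)\big),\qquad f(\sigma)=\Phi(u(\sigma),\sigma).$$
Then $u(s)=s$, $u(\tau)=t$ and $u'(\sigma)=-(\sigma-u(\sigma))/\sigma$.

Let $\sigma>s$, and let $\omega$ attain $f(\sigma)$. Adding Gaussian noise of variance $u(\sigma-\eta)-u(\sigma)$ to $\omega$ gives a competitor for $f(\sigma-\eta)$ with the same $d$. By (6) and (19),
$$\liminf_{\eta\downarrow0}\frac{f(\sigma-\eta)-f(\sigma)}\eta\ge\frac{\sigma-u(\sigma)}{2\sigma}J(\omega)-\frac d{2\sigma^2}\ge0.\tag{20}$$

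If $\sigma_k\downarrow\sigma$, then $f(\sigma_k)\le\Phi(u(\sigma),\sigma_k)\to f(\sigma)$. For each $\epsilon>0$, the nonempty set
$$\{\sigma\in[s,\tau]:f(\sigma)\ge f(\tau)-\epsilon(\tau-\sigma)\}$$
therefore contains its infimum. By (20), that infimum is $s$. Letting $\epsilon\to0$ gives
$$\Phi(t,\tau)\le\Phi(s,s).$$

For $\nu\succeq\mu_s$, the convexity of $\log p_s+|y|^2/(2s)$ gives
$$h(\nu)\le-\int\log p_s\,d\nu\le h(\mu_s)+\frac{\operatorname{Var}(\nu)-\operatorname{Var}(\mu_s)}{2s}.$$
Thus $\Phi(s,s)\le h(\mu_s)=h(T+G)$.

Finally, the law of $T+X+Z$ dominates $\mu_t$, and its variance is larger by $\mathbb E|X|^2$. This proves (8). The equality case follows from (7). ∎

## Appendix B. Proof of Th. 2

• **Upper bound.** Let $\varepsilon$ be an independent fair sign. The tuples $(X,S,A,Z)$ and $(X,S,-A,-Z)$ have the same law, and reflection preserves entropy. For either kind of side information,
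$$h(Y|B)=h(\varepsilon X+AS+Z\,|\,B,\varepsilon)\le h(\varepsilon X+AS+Z\,|\,B).$$
Since $\mathbb E[\varepsilon X|A,S]=0$, Th. 1 applies conditionally on $B$. It gives
$$h(Y|B)\le h(AS+G|B)+\frac{nP}{2\tau},\qquad G\sim\mathcal N(0,(1+P)I).$$
The first term is the output entropy under the independent Gaussian input. This proves (a).

• **Reduction to continuous states.** Let $n=1$, and let $S$ be any square-integrable state with zero mean. Its conditional mean $S'$ on a fine finite partition has zero mean, takes finitely many values, and makes $\|S-S'\|$ arbitrarily small. By (5), replacing $S$ by $S'$ changes $h(Y|B)$ by at most $\|A\|\,\|S-S'\|$, uniformly over the inputs. To bound $\Gamma$ from below, it therefore suffices to compare output entropies for $S$.

• **The example.** Put $\alpha=P/(\tau-1)\in(0,1)$. Let $\xi\in\{0,1\}$ have $\Pr[\xi=0]=\alpha$, and let $N,N'$ be standard Gaussians, all independent. Set
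$$S=\xi LN,\qquad X=(1-\xi)\sqrt{\tau-1}\,N'.$$
Then $\mathbb EX^2=P$. Since $A\ne0$ almost surely, the test $|Y|>\sqrt L$ recovers $\xi$ with vanishing error as $L\to\infty$. With $h_L=h(LAN+Z|B)$, Fano's inequality gives
$$h(Y|B)=H(\xi)+\frac\alpha2\log(2\pi e\tau)+(1-\alpha)h_L-o(1).\tag{21}$$

Now let $X'$ be any independent input of power at most $P$, with output $Y'$. Then
$$h(X'+LAN+Z|B)-h_L\le I(X';X'+LAN+Z|A)\le\frac12\mathbb E\log\Big(1+\frac P{1+L^2A^2}\Big).$$
The right side tends to zero. Uniformly in $X'$, therefore,
$$h(Y'|B)\le H(\xi)+\frac\alpha2\log(2\pi es)+(1-\alpha)h_L+o(1).\tag{22}$$
Subtracting (22) from (21) and using (7) gives
$$\Gamma(P_A,P)\ge\frac\alpha2\log\frac\tau s=\frac P{2\tau}.\qquad∎$$

## Appendix C. Proof of Th. 3

Apply (4) conditionally on $B$, with $T=AS$, $t=1$, $p=P$ and $k=s-\sqrt{sP}\in(0,1)$. Since $k^2-2ks+s=0$,
$$\frac{2s-2k}{s-k^2}=\frac1k=1+\sqrt{P/s}.$$
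This proves the upper bound.

For the lower bound, first take $A=1$, $S_1\sim\mathcal N(0,s)$ and $X=\sqrt{P/s}\,S_1$. The output is Gaussian with variance $2s+2\sqrt{sP}$. Every independent input gives output variance at most $2s$. The output entropies thus differ by at least $\Gamma_{\max}(P)$.

For $A=\mu_A+A'$, use the state $S=S_1/\mu_A$. Then $\|AS-S_1\|\to0$ as $\mu_A\to\infty$. The claim follows from (5) and the reduction in App. B. ∎

## Appendix D. Proof of Th. 4

The lower bound is Th. 2(b). For the upper bound, fix $(X,S)$ and let $\beta$ be an independent standard Brownian motion. For $u>0$, define
$$O_u=S+\beta_{1/u},\qquad\mathcal F_u=\sigma(O_{u'}:u'\le u),\qquad M_u=\mathbb E[X|\mathcal F_u].$$
By independence of the increments of $\beta$, $M_u$ is a function of $O_u$. The function $m(u)=\mathbb EM_u^2$ is nondecreasing and at most $P$. For $u\le v$ we have $\|M_v-M_u\|^2=m(v)-m(u)$.

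Fix $A=a\ne0$ and put
$$u=\frac{a^2}{K^2s},\qquad v=\frac{a^2K^2}s,\qquad O=aO_u.$$
Let $Y=aS+X+Z$ and $V=aS+G$, with $G\sim\mathcal N(0,s)$ independent of everything else.

• **Coarse resolution.** The variable $O$ equals $aS$ plus independent Gaussian noise of variance $K^2s$. Hence
$$I(Y;O)-I(V;O)\le I(S;O)-I(V;O)=I(S;O|V)\le\frac12\log(1+K^{-2}),$$
where the last step uses $h(O|V)\le h(O-V)$. It follows that
$$h(Y)-h(V)\le h(Y|O)-h(V|O)+\frac1{2K^2}.\tag{23}$$

• **Fine resolution.** Let $\tilde S=a(S-\mathbb E[S|\mathcal F_v])$, so that $\|\tilde S\|\le\sqrt s/K$. Write $Y=T'+X'+Z$, where
$$T'=\mathbb E[aS+X|\mathcal F_v],\qquad X'=X-M_v+\tilde S.$$
Then $\mathbb E[X'|T',O]=0$ and $\|X'\|\le\sqrt P+\sqrt s/K$. Apply Th. 1 conditionally on $O$. Since $P<s<\tau$,
$$h(Y|O)\le h(T'+G|O)+\Gamma_{\rm sym}(P)+\frac1K+\frac1{2K^2}.\tag{24}$$

• **Intermediate resolutions.** We have $T'-M_u=aS+(M_v-M_u-\tilde S)$, and $M_u$ is a function of $O$. Applying (5) conditionally on $O$ gives
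$$h(T'+G|O)\le h(V|O)+\sqrt{\frac{m(v)-m(u)}s}+\frac1K.\tag{25}$$

• **Averaging.** Together, (23)–(25) give
$$h(Y)-h(V)\le\Gamma_{\rm sym}(P)+\frac3K+\sqrt{\frac{m(v)-m(u)}s}.$$
Now let $a$ be drawn from $P_A$. A point $x>0$ lies in $[u,v]$ exactly when $\sqrt{sx}/K\le|A|\le K\sqrt{sx}$, which has probability at most $q(K)$. Integrating against the Stieltjes measure $dm$ gives
$$\mathbb E[m(v)-m(u)]\le Pq(K).$$
Jensen's inequality and $R^{\rm ind}\ge R^{\mathcal N}$ complete the proof. ∎

## Appendix E. Proof of Cor. 1

The upper bounds follow from Th. 2(a), Th. 3 and $\mathcal C_0\ge R^{\mathcal N}$.

For the lower bounds, fix a fading law with no atom at zero, a power $P_0$ and a state $S_0$ with finitely many values. Let $g_0$ be the corresponding value of $R^{\rm dep}-R^{\rm ind}$. For $k>1$, consider
$$S=kS_0,\qquad P=k^2(1+P_0)-1.$$
Let $Z'$ be an independent standard Gaussian.

Any input $X_0$ for $(P_0,S_0)$ gives an input $kX_0+\sqrt{k^2-1}\,Z'$ for $(P,S)$. Its output entropy is larger by exactly $\log k$.

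Conversely, let $X$ be an independent input for $(P,S)$, and put $X'=(X+Z)/k$. Adding $kZ'$ to the output gives
$$h(X+AS+Z|A)\le\log k+h(X'+AS_0+Z'|A).$$
The input $X'$ is independent of $S_0$ and has power at most $1+P_0$. By (5), scaling it by $\sqrt{P_0/(1+P_0)}$ changes the last entropy by at most $\delta_0=\sqrt{1+P_0}-\sqrt{P_0}$.

By (3), the scaled channel therefore satisfies
$$R^{\rm dep}-\mathcal C_0\ge g_0-\delta_0-H(S_0\,|\,kAS_0+Z,A).$$
The last term vanishes as $k\to\infty$, because $S_0$ takes finitely many values and $A\ne0$.

By Th. 2(b), $g_0$ can be made arbitrarily close to $\Gamma_{\rm sym}(P_0)$. If the fading law may also be chosen, Th. 3 with a Gaussian $A'$ makes $g_0$ arbitrarily close to $\Gamma_{\max}(P_0)$. Letting $P_0\to\infty$ proves both claims. ∎
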